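# Local polynomial regression with unrecorded missing data: dependent errors as a substitute for time stamps

Claude

*Autonomous unpublished manuscript*

**Abstract** We study nonparametric regression on an equispaced design when responses are lost independently, with an unknown smooth probability bounded away from one, and leave no trace. Only the ordered list of surviving responses is available. Suppose that the errors form a linear process with summable coefficients and more than two moments. If they are not i.i.d., we construct an estimator that is asymptotically equivalent to the local polynomial estimator computed with the true positions. It needs no knowledge of the error law. If they are i.i.d., no consistent estimator exists. For short-memory Gaussian errors with known law and largest absolute autocorrelation $\kappa$, we determine the pointwise minimax rate jointly in $n$ and $\kappa$. With $s\ge2$ bounded derivatives, the usual rate survives exactly when $\kappa\gtrsim n^{-1/(4s+2)}$ for the regression function, and exactly when $\kappa\gtrsim n^{-1/(2s+1)}$ for its derivatives of order less than $s$.

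**Keywords** Local polynomial regression · Missing response · Correlated errors · Unknown sampling times · Minimax lower bound

## 1 Introduction

Local polynomial smoothing (Fan and Gijbels 1996) keeps its usual rate of convergence under weakly dependent errors (Francisco-Fernández and Vilar-Fernández 2001). Pérez-González et al. (2009) showed that this remains true when responses are missing at random. They derived the bias, variance and normal limit of a *simplified* estimator, which smooths the complete cases, and of an imputed estimator. Efromovich (2011) treats minimax estimation with independent errors, and Friedrich et al. (2020) allow a dependent pattern of missing values.

All of this work assumes that one knows which responses are missing. That need not be so: a recorder without a clock may drop readings, and an absent layer may leave no mark in a sediment core. What remains is a shorter list in the right order. If the probability of loss varies, the list gives a distorted picture of the regression function, and the distortion is unknown.

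Unknown sampling times were considered by Kumar (2015), for a band-limited signal in independent noise, and by Barsotti et al. (2014), for a Markov chain with forbidden transitions. In both papers the gaps are identically distributed, so there is no systematic distortion. The idea that stationarity can reveal a change of time scale appears in Stock (1988) and in Clerc and Mallat (2003), who estimate a deterministic deformation from one realization. We know of no earlier treatment of the regression problem below, or of its minimax rate.

Our aim is to find how far the result of Pérez-González et al. (2009) for the simplified estimator can be strengthened by withholding the positions of the observations. Under their error assumptions it survives unless the errors are i.i.d., in which case consistent estimation is impossible. For Gaussian errors, a lower bound and a matching estimator show how much correlation is needed.

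The model is
$$Y_t=m(x_t)+\varepsilon_t,\qquad x_t=t/n,\qquad 1\le t\le n,$$
with stationary centred errors. The response $Y_t$ survives if $\delta_t=1$. The $\delta_t$ are independent of each other and of the error process, and $P(\delta_t=1)=\mathfrak p(x_t)$. Let $T_1<\dots<T_N$ be the surviving indices. We know $n$ and observe only
$$Z_i=Y_{T_i},\qquad 1\le i\le N.$$
The function $\mathfrak p$ and the *time stamps* $x_{T_i}$ are unknown.

Section 2 defines the estimators and Sect. 3 states the results. Section 4 illustrates them for autoregressive errors, Sect. 5 concludes, and the proofs are in Sect. 6.

## 2 The regression model and the nonparametric estimators

Fix $x\in(0,1)$ and a degree $p\ge1$, and put $s=p+1$. We estimate $\boldsymbol\beta=(m^{(j)}(x)/j!)_{0\le j\le p}$. Given values $a=(a_1,\dots,a_N)$, let $\hat{\boldsymbol\beta}(a)$ minimize
$$\sum_{i=1}^N K\Big(\frac{a_i-x}{h}\Big)\Big(Z_i-\sum_{j=0}^p\beta_j(a_i-x)^j\Big)^2,$$
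and set it to zero if the minimizer is not unique. The simplified estimator $\hat{\boldsymbol\beta}_S$ uses $a_i=x_{T_i}$. Our estimator $\tilde{\boldsymbol\beta}$ uses estimated stamps $a_i=\hat x_i$.

Longer gaps weaken the dependence along the list. We therefore thin each part of the list further, until its dependence falls to a common level. The retention probability that achieves this is proportional to the local mean gap $1/\mathfrak p$.

A *test function* is one of the countably many functions $\psi(z_0,\dots,z_k)=\pm\cos(\sum c_rz_r)$ or $\pm\sin(\sum c_rz_r)$, where $k\ge1$ and the $c_r$ are rational with sum zero. Adding a constant to all arguments does not change $\psi$. For $g\in\{1,2,\dots\}^k$ and a sequence $z$, write
$$|g|=g_1+\dots+g_k,\qquad \psi_i^g(z)=\psi(z_i,z_{i+g_1},z_{i+g_1+g_2},\dots,z_{i+|g|}),$$
$$w_v(g)=v^k(1-v)^{|g|-k},\qquad \Phi(v)=\sum_g w_v(g)\,E\psi_0^g(\varepsilon),\qquad \Phi_v(u)=\Phi(vu).$$
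Thus $\Phi(v)$ is the mean of $\psi$ on consecutive terms of the error process thinned with retention probability $v$. Thinning that process again with probability $u$ gives $\Phi_v(u)$.

Split the indices into consecutive blocks $I_b$ of length $L$. The first $B=\lfloor N/L\rfloor$ blocks are complete. For $b\le B$ put
$$\hat\Phi_b(u)=\frac1L\sum_{i\in I_b}\ \sum_{g:\ i+|g|\le N}w_u(g)\,\psi_i^g(Z).\tag{1}$$

A *gauge* is a triple $(\psi,\ell,u_0)$ with $\ell\in\mathbb R$ and $0<u_0<1$. Let $\hat u_b$ be the smallest $u\in[u_0,1]$ with $\hat\Phi_b(u)\ge\ell$, and let $\hat u_b=1$ if there is none. With $b(i)$ the block containing $i$, define
$$S_i=\frac1n\sum_{i'\le i}\hat u_{b(i')},\qquad \hat x_i=\frac{S_i}{S_{BL}}\quad(i\le BL),\qquad \hat x_i=1\quad(BL<i\le N).\tag{2}$$

The gauge can be chosen from the data. For $F\in C^1[u_0,1]$ define the *margin*
$$\mathcal M(F)=\min\Big\{\ell-F(u_0),\ \max F-\ell,\ \min\big(|F-\ell|+|F'|\big)\Big\}.$$
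It is positive when $F$ starts below $\ell$, exceeds $\ell$ somewhere, and meets $\ell$ only with nonzero slope.

The *automatic rule* takes $L=\lceil\sqrt n\rceil$ and averages the $\hat\Phi_b$ over consecutive groups of $\lceil n^{1/4}\rceil$ blocks. Let $\hat{\mathcal M}$ be the smallest margin of these averages over the complete groups. In a fixed enumeration of the gauges with rational $\ell$ and $u_0$, the rule selects the first of the first $n$ gauges for which $\hat{\mathcal M}>1/\log n$. If there is none, or no complete group, it selects the first gauge.

## 3 Asymptotic properties

We use the following assumptions.

**A.1.** $K$ is a symmetric Lipschitz probability density supported in $[-1,1]$.

**A.2.** $m\in C^s[0,1]$, $\mathfrak p\in C^1[0,1]$ and $0<\mathfrak p\le1$.

**A.3.** $\varepsilon_t=\sum_{l\in\mathbb Z}\phi_le_{t-l}$, where $\sum|\phi_l|<\infty$, the $e_t$ are i.i.d. and centred, and $E|e_t|^q<\infty$ for some $q>2$.

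**A.4.** $h\to0$ and $nh^2\to\infty$.

Assumption A.3 follows from A.4 and A.5 of Pérez-González et al. (2009). Our A.4 holds for the usual bandwidth $h\asymp n^{-1/(2s+1)}$.

### 3.1 Errors with a fixed law

Let $\mathbf H=\operatorname{diag}(1,h,\dots,h^p)$.

**Theorem 1** *Assume A.1–A.4, and suppose that the errors are not i.i.d. With the automatic rule,*
$$\max_{i\le N}|\hat x_i-x_{T_i}|=O_P(n^{-1/2}),\qquad \sqrt{nh}\,\mathbf H\big(\tilde{\boldsymbol\beta}-\hat{\boldsymbol\beta}_S\big)\xrightarrow{P}0.$$

**Theorem 2** *Let the errors be i.i.d. with any known law, and let $0\le j\le p$. There are two infinitely differentiable pairs $(m_0,\mathfrak p_0)$ and $(m_1,\mathfrak p_1)$, with $1/4\le\mathfrak p_0,\mathfrak p_1\le3/4$, such that no estimator of $m^{(j)}(x)$ based on the list is consistent at both.*

**Remarks**

- Under A.4 and the assumptions of Theorem 2 of Pérez-González et al. (2009), $\tilde{\boldsymbol\beta}$ has, unconditionally, the normal limit stated there. The bias and variance constants are unchanged.
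- Theorem 1 also covers errors that are uncorrelated but dependent.
- Theorem 1 concerns each fixed error law. Theorem 3 shows that it cannot hold uniformly as the dependence weakens.

### 3.2 Weakly correlated Gaussian errors

Fix $A\ge4$ and $\alpha>2$. Let $\Theta$ be the set of pairs $(m,\mathfrak p)$ satisfying A.2 and
$$\max_{0\le j\le s}\|m^{(j)}\|_\infty\le A,\qquad 1/A\le\mathfrak p\le1,\qquad\|\mathfrak p'\|_\infty\le A.$$
Let $\mathcal G(\kappa)$ be the set of centred stationary Gaussian laws with unit variance whose autocorrelations $\nu$ satisfy
$$\max_{k\ge1}|\nu(k)|=\kappa,\qquad |\nu(k)|\le A\kappa k^{-\alpha},\qquad \inf_z\Big(1+2\sum_{k\ge1}\nu(k)\cos kz\Big)\ge\frac1A.$$
Put $\Delta=\min\{1,1/(\kappa\sqrt n)\}$ and
$$r_{n,0}=n^{-\frac{2s}{2s+1}}+\Delta^2,\qquad r_{n,j}=n^{-\frac{2(s-j)}{2s+1}}+\Delta^{\frac{4(s-j)}{2s-1}}\quad(1\le j\le p).$$

**Theorem 3** *There are $c>0$ and $n_0$, depending only on $A,\alpha,s,x$, with the following property. For every $n\ge n_0$, every $\kappa\in[0,1]$, every error law in $\mathcal G(\kappa)$ and every $0\le j\le p$,*
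$$\inf_{\hat\theta}\ \sup_{(m,\mathfrak p)\in\Theta}E\big(\hat\theta-m^{(j)}(x)\big)^2\ge c\,r_{n,j}.$$
*The infimum is over all estimators based on the list, including those that use the error law.*

**Theorem 4** *Assume A.1. There are $C$ and $h_1>0$, depending only on $A,\alpha,s,x,K$, with the following property. For every $n$, every $\kappa$ and every error law in $\mathcal G(\kappa)$, take*
$$L=\lceil n\Delta\rceil,\qquad h=\max\big\{n^{-1/(2s+1)},\ \Delta^{2/(2s-1)}\big\}.$$
*Let $\tilde m_j$ be $j!\tilde\beta_j$ truncated to $[-A,A]$ if $h\le h_1$, and zero otherwise. Then, for a gauge depending on the error law,*
$$\sup_{(m,\mathfrak p)\in\Theta}E\big(\tilde m_j-m^{(j)}(x)\big)^2\le C\,r_{n,j},\qquad0\le j\le p.$$

**Remarks**

- The minimax risk is of order $r_{n,j}$ for *each* law in $\mathcal G(\kappa)$. Within this class, only the largest absolute autocorrelation affects the rate.
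- The first term of $r_{n,j}$ is the usual rate. It is attained for $m(x)$ if and only if $\kappa\gtrsim n^{-1/(4s+2)}$. It is attained for a derivative if and only if $\kappa\gtrsim n^{-1/(2s+1)}$. The minimax risk tends to zero if and only if $\kappa\sqrt n\to\infty$.
- Derivatives thus tolerate weaker correlation than the function does. The stamps in a smoothing window share an error of order $\Delta$, which is negligible at the slower rates of the derivatives. What limits these is the variation of the error within the window, of order $\Delta\sqrt h$.

## 4 An example

Pérez-González et al. (2009) simulate Gaussian AR(1) errors with $|\rho|\le0.8$ and $\mathfrak p(x)=0.8\exp(-x^2)$. We use their model as an analytic illustration. For large $n$ the middle entry of the list comes from $x\approx0.39$, so spreading the list evenly over $[0,1]$ misplaces it by about $0.11$.

After scaling to unit variance, these errors belong to $\mathcal G(|\rho|)$ for a suitable $A$. For $\psi=\cos(z_0-z_1)$,
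$$\Phi(v)=\sum_{g\ge1}v(1-v)^{g-1}\exp(\rho^g-1).$$
When $\rho>0$, this increases from $e^{-1}$ to $e^{\rho-1}$. Theorem 1 applies to every fixed $\rho\ne0$, and Theorem 2 applies to $\rho=0$. Table 1 gives the transition between them in the local linear case.

**Table 1** Order of the minimax mean squared error for $s=2$ and $|\rho|=n^{-a}/2$

| Range of $a$ | $m(x)$ | $m'(x)$ |
|---|---|---|
| $0\le a\le1/10$ | $n^{-4/5}$ | $n^{-2/5}$ |
| $1/10\le a\le1/5$ | $n^{-(1-2a)}$ | $n^{-2/5}$ |
| $1/5\le a\le1/2$ | $n^{-(1-2a)}$ | $n^{-2(1-2a)/3}$ |
| $a\ge1/2$ | $1$ | $1$ |

## 5 Conclusions

For linear process errors and independent losses on an equispaced design, the first-order theory of the simplified estimator can be recovered without time stamps exactly when the errors are not i.i.d. For Gaussian errors, Theorems 3 and 4 give the minimax rate at every level of correlation.

The estimator of Theorem 4 uses the error law, whereas that of Theorem 1 does not. We have not treated adaptation to an unknown $\kappa\to0$, sharp constants, or finite-sample performance.

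## 6 Proofs

We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable and $|F|_*=\sup_{[u_0,1]}(|F|+|F'|)$. The symbol $\operatorname{osc}$ denotes maximum minus minimum. Total variation distance and Kullback–Leibler divergence are $\mathrm{TV}$ and $\mathrm{KL}$. Three standard facts are used.

**(F1)** Martingale differences satisfy $\|\sum D_i\|_q\le C_q(\sum\|D_i\|_q^2)^{1/2}$ for $q\ge2$, by the inequalities of Burkholder and Minkowski.

**(F2)** Let $q>2$. If $\|\sum_{i\in\mathcal J}X_i\|_q\le D|\mathcal J|^{1/2}$ for all intervals $\mathcal J\subset\{1,\dots,I\}$, then $\|\max_{i\le I}|X_1+\dots+X_i|\|_q\le C_qDI^{1/2}$ (Móricz 1976).

**(F3)** A sum $S$ of independent Bernoulli variables with variance $\varsigma^2$ satisfies $\sup_k|\varsigma P(S=k)-\varphi((k-ES)/\varsigma)|\le C/\varsigma$, where $\varphi$ is the standard normal density (see Pitman 1997). Suppose two such sums have means differing by $O(1)$ and variances tending to infinity with ratio tending to $r\in(0,\infty)$. By Scheffé's lemma, their total variation distance tends to that between $N(0,1)$ and $N(0,r)$.

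Extend $m$ and $\mathfrak p$ continuously by constants outside $[0,1]$, and let the model run for all $t\ge1$. Then $T_i$ and $Z_i$ exist for all $i$. For $B<b\le n/L$, define $\hat\Phi_b$ by (1) without the restriction $i+|g|\le N$, and define $\hat u_b$ and $S_i$ accordingly. This does not affect the estimator. Put
$$\mathfrak p_-=\min\mathfrak p,\quad \mathfrak p_+=\max\mathfrak p,\quad \Lambda(y)=\int_0^y\mathfrak p,\quad \tau=\Lambda^{-1},\quad y_i=\tau(i/n),\quad d_i=x_{T_i}-y_i.$$

Let $\mathcal F_i=\sigma(T_1,\dots,T_i)$. The gaps are conditionally dominated by geometric variables with parameter $\mathfrak p_-$. The process $A_i=\sum_{t\le T_i}\mathfrak p(x_t)-i$ is an $(\mathcal F_i)$-martingale, and its increments have bounded moments of every order. Also $n\Lambda(x_{T_i})=i+A_i+O(1)$. Since $\tau$ and $\tau'$ are Lipschitz,
$$|d_i|\le C\frac{|A_i|+1}{n},\qquad |d_i-d_{i'}|\le C\frac{|A_i-A_{i'}|+1}{n}+C|i-i'|\frac{|A_{i'}|+1}{n^2}.$$
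By (F1) and (F2), for every interval $\mathcal J\subset[1,n+1]$,
$$\Big\|\max_{i\le n+1}|d_i|\Big\|_q\le Cn^{-1/2},\qquad \big\|\operatorname{osc}_{\mathcal J}d\big\|_q\le C\frac{|\mathcal J|^{1/2}}{n}.\tag{3}$$
As $T_N\le n<T_{N+1}$, we also have $\|y_N-1\|_q\le Cn^{-1/2}$.

We first show that a useful gauge exists. Analytic generating functions for random deletions are also used in trace reconstruction (De et al. 2017; Nazarov and Peres 2017).

**Proposition 1** *(a) Under A.3, each $\Phi$ is analytic on $(0,2)$ and has a limit at $0+$. If the errors are not i.i.d., some $\Phi$ is nonconstant.*

*(b) Let $\Phi$ be any nonconstant analytic function on $(0,2)$ with a finite limit at $0+$, and let $0<v_-\le1$. After replacing $\Phi$ by $-\Phi$ if necessary, there are rational $\ell$ and $u_0$ such that $\inf_{v_-\le v\le1}\mathcal M(\Phi_v)>0$.*

*Proof.* (a) The series for $\Phi$ converges locally uniformly in the complex disc $|1-v|<1$. Let $\varepsilon^*$ be an i.i.d. sequence with the marginal law of $\varepsilon$. Truncating the moving average shows that $E\psi_0^g(\varepsilon)\to E\psi(\varepsilon_0^*,\dots,\varepsilon_k^*)$ as $\min_r g_r\to\infty$. Hence
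$$\Phi(0+)=E\psi(\varepsilon_0^*,\dots,\varepsilon_k^*),\qquad\Phi(1)=E\psi(\varepsilon_0,\dots,\varepsilon_k).$$
If every $\Phi$ is constant, characteristic functions show that $(\varepsilon_0-\varepsilon_i)_{i\ge1}$ and $(\varepsilon_0^*-\varepsilon_i^*)_{i\ge1}$ have the same law. By the ergodic theorem, $\varepsilon_0=\lim k^{-1}\sum_{i=1}^k(\varepsilon_0-\varepsilon_i)$ almost surely, and likewise for $\varepsilon^*$. So $\varepsilon$ is i.i.d.

(b) By analyticity, and after a change of sign, there is $v_1\in(0,v_-)$ with $\Phi(v_1)>\Phi(0+)$. Take $\ell_0$ strictly between these values, and a rational $u_0\in(0,v_1)$ such that $\Phi<\ell_0$ on $(0,u_0]$. The function $\Phi$ has finitely many critical values on $[u_0v_-,1]$. Choose a rational $\ell\in(\ell_0,\Phi(v_1))$ that is not one of them. All three terms of $\mathcal M(\Phi_v)$ are then positive for $v\in[v_-,1]$, and they are continuous in $v$. ∎

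In the next two propositions, the constants depend only on $\psi,u_0,c_0,C_0,q$, and on bounds for $E|e_0|^q$, $\sum|\phi_l|$, $1/\mathfrak p_-$ and the Lipschitz constants of $m$ and $\mathfrak p$. Put $\bar w(g)=|w_\cdot(g)|_*$. This decays geometrically in $|g|$, so $\sum_g|g|^2\bar w(g)<\infty$.

**Proposition 2** *Assume A.2 and A.3. Let $\sqrt n\le L\le n$, and suppose that, for some $\kappa\in(0,1]$,*
$$|\Phi'|+|\Phi''|\le C_0\kappa\quad\text{on }[u_0\mathfrak p_-,1].\tag{4}$$
*Put $v_b=\mathfrak p(y_{bL})$. For $b\le n/L$ we can write $\hat\Phi_b=\Phi_{v_b}+\xi_b+\zeta_b$ with $\xi_b(u)=\sum_gw_u(g)X_b^g$, where, for all real $c_b$,*
$$\Big\|\sum_bc_bX_b^g\Big\|_q\le C|g|\Big(\frac1L\sum_bc_b^2\Big)^{1/2},\qquad\big\||\zeta_b|_*\big\|_q\le C\Big(n^{-1/2}+\frac{\kappa L}{n}\Big).\tag{5}$$

*Proof.* Write $\varepsilon_T=(\varepsilon_{T_i})_i$ and $\bar\psi_i^g=E[\psi_i^g(\varepsilon_T)\mid\delta]$. By stationarity, $\bar\psi_i^g$ is a function of the $|g|$ gaps following $T_i$. Define
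$$X_b^g=\frac1L\sum_{i\in I_b}\big(\psi_i^g(\varepsilon_T)-E[\bar\psi_i^g\mid\mathcal F_i]\big).$$

Condition on $\delta$, and consider $F=\sum_ic_i\psi_i^g(\varepsilon_T)$ for real $c_i$. It is Lipschitz in each $\varepsilon_t$, with constants $\lambda_t$ satisfying $\sum\lambda_t^2\le C\sum c_i^2$. We use the coupling of Wu (2005). Replacing $e_l$ by an independent copy $e_l'$ changes $F$ by at most $|e_l-e_l'|\sum_t\lambda_t|\phi_{t-l}|$. This bounds the $L^q$ norm of the $l$th martingale difference of $F$ in the filtration of the innovations. By (F1) and Young's convolution inequality,
$$\|F-E[F\mid\delta]\|_q\le C\Big(\sum c_i^2\Big)^{1/2}.$$
For later use, the same argument gives
$$\Big\|\sum_{i\in\mathcal J}\varepsilon_{T_i}\Big\|_q\le C|\mathcal J|^{1/2}.\tag{6}$$
The bounded variables $\bar\psi_i^g-E[\bar\psi_i^g\mid\mathcal F_i]$ are martingale differences along each residue class of $i$ modulo $|g|$. Applying (F1) to each class completes the first bound in (5).

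There are four contributions to $\zeta_b$.

1. Removing the restriction in (1) costs at most $L^{-1}\sum_g|g|\bar w(g)\le Cn^{-1/2}$.
2. Invariance of $\psi$ under common shifts gives $|\psi_i^g(Z)-\psi_i^g(\varepsilon_T)|\le C(T_{i+|g|}-T_i)/n$. This has $L^q$ norm at most $C|g|/n$.
3. Given $\mathcal F_i$, use common uniform variables to couple the subsequent indicators with i.i.d. indicators of mean $v=\mathfrak p(x_{T_i})$. The probability of a disagreement up to time $T_{i+|g|}$ is at most
$$\sum_{l\ge1}\frac{Cl}{n}\,P(T_{i+|g|}-T_i\ge l\mid\mathcal F_i)\le\frac{C|g|^2}{n}.$$
Successive thinnings multiply their retention probabilities. Hence $u\mapsto\sum_gw_u(g)E[\bar\psi_i^g\mid\mathcal F_i]$ is within $C/n$ of $\Phi_v$ in the norm $|\cdot|_*$.
4. For $i\in I_b$, (4) gives $|\Phi_v-\Phi_{v_b}|_*\le C\kappa(|d_i|+L/n)$.

Summing these and using (3) proves the second bound. ∎

**Proposition 3** *Assume A.2, A.3 and (4), with $n^{-1/2}\le\kappa\le1$. Suppose that $\mathcal M(\Phi_v)\ge c_0\kappa$ for all $v\in[\mathfrak p_-,\mathfrak p_+]$, where $c_0>0$. Put $\Delta=1/(\kappa\sqrt n)$, $L=\lceil n\Delta\rceil$ and $\eta_i=\hat x_i-x_{T_i}$. Then*
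$$\Big\|\max_{i\le N}|\eta_i|\Big\|_{q/2}\le C\Delta.\tag{7}$$
*Moreover, there is an event $\Omega_0\subset\{B\ge1\}$ with $P(\Omega_0^c)\le C\Delta^{q/2}$ such that, for every interval $\mathcal J\subset[1,n]$,*
$$\big\|\mathbf 1_{\Omega_0}\operatorname{osc}_{\mathcal J\cap[1,BL]}\eta\big\|_{q/2}\le C\Delta\big(\Delta+|\mathcal J|/n\big)^{1/2}.\tag{8}$$

*Proof.* The margin condition gives $\Phi<\ell$ on $[u_0\mathfrak p_-,u_0\mathfrak p_+]$. It also shows that $\Phi$ exceeds $\ell$ somewhere in $[u_0\mathfrak p_-,\mathfrak p_-]$. Let $v^*$ be the first point after $u_0\mathfrak p_-$ at which $\Phi=\ell$. Then $u_0\mathfrak p_+<v^*<\mathfrak p_-$. Therefore $\Phi_{v_b}$ first reaches $\ell$ at $u_b=v^*/v_b$, with the same $v^*$ for every block.

Put $F=(\Phi_{v_b}-\ell)/\kappa$ and $G=(\xi_b+\zeta_b)/\kappa$. We have $F(u_0)\le-c_0$, $\max F\ge c_0$, and $|F'|\ge c_0/2$ wherever $|F|\le c_0/2$. So, from the first point at which $F=-c_0/2$, the function $F$ increases with slope at least $c_0/2$ until it reaches $c_0/2$. It passes through zero at $u_b$.

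If $|G|_*\le c_0/4$, then $\hat u_b$ lies in this stretch, $F(\hat u_b)+G(\hat u_b)=0$, and $|\hat u_b-u_b|\le2|G|_*/c_0$. Taylor's formula and (4) give
$$\big|\hat u_b-u_b+G(u_b)/F'(u_b)\big|\le C\min\{|G|_*,|G|_*^2\}.$$
This also holds when $|G|_*>c_0/4$, because $|\hat u_b-u_b|\le1$ and $F'(u_b)\ge c_0$. Consequently
$$\hat u_b=\frac{v^*}{v_b}+\chi_b+\rho_b,\qquad\chi_b=-\frac{\xi_b(u_b)}{\kappa F'(u_b)},\qquad|\rho_b|\le C\Big(\frac{|\xi_b|_*^2}{\kappa^2}+\frac{|\zeta_b|_*}{\kappa}\Big).$$
Since $1/(\kappa^2L)\le\Delta$ and $L/n\le2\Delta$, (5) and Minkowski's inequality over $g$ give
$$\|\rho_b\|_{q/2}\le C\Delta,\qquad\Big\|\sum_{b\in\mathcal B}\chi_b\Big\|_q\le C(\Delta|\mathcal B|)^{1/2}$$
for any set $\mathcal B$ of blocks.

Let $E_i=S_i-v^*y_i$ for $i\le L\lfloor n/L\rfloor$. As $n(y_i-y_{i-1})=1/v_{b(i)}+O(\Delta)$,
$$n(E_i-E_{i-1})=\chi_{b(i)}+\rho_{b(i)}+O(\Delta).$$
An interval $\mathcal J$ meets at most $2+|\mathcal J|/L$ blocks, and the partial sums of $\chi_{b(i)}$ are linear within blocks. Thus (F2) yields
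$$\|\operatorname{osc}_{\mathcal J}E\|_{q/2}\le C\frac Ln\Big(\Delta\Big(2+\frac{|\mathcal J|}{L}\Big)\Big)^{1/2}+C\Delta\frac{|\mathcal J|}{n}\le C\Delta\Big(\Delta+\frac{|\mathcal J|}{n}\Big)^{1/2}.\tag{9}$$
In particular, $\|\max_i|E_i|\|_{q/2}\le C\Delta$. Also $|y_{BL}-1|\le|y_N-1|+C\Delta$. Hence $V=|S_{BL}-v^*|$ satisfies $\|V\|_{q/2}\le C\Delta$.

Take $\Omega_0=\{V\le v^*/2\}$. Its probability is bounded by Markov's inequality. On $\Omega_0$, for $i\le BL$,
$$\eta_i=\frac{E_i+(v^*-S_{BL})y_i}{S_{BL}}-d_i.$$
Together with (3) and (9), this proves (8), and it proves (7) for these indices on $\Omega_0$. For $BL<i\le N$, use $|\eta_i|\le|1-y_N|+C\Delta+|d_i|$. Outside $\Omega_0$, use $|\eta_i|\le1\le2V/v^*$. ∎

We record two facts about the smoother. Put $\mathbf u(z)=(1,z,\dots,z^p)^T$ and $W(z)=K(z)\mathbf u(z)$. For a nondecreasing sequence $a$ and any sequence $f$, write $z_i=(a_i-x)/h$ and
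$$\mathbf S(a)=\frac1{nh}\sum_{i\le N}W(z_i)\mathbf u(z_i)^T,\qquad\mathbf T(a;f)=\frac1{nh}\sum_{i\le N}W(z_i)f_i.$$
Then $\mathbf H\hat{\boldsymbol\beta}(a)=\mathbf S(a)^{-1}\mathbf T(a;Z)$.

Let $h$ be small and $\mathcal I=\{i:|y_i-x|\le2h\}$, so that $|\mathcal I|\le Cnh$. Suppose that $\mathcal I\subset[1,N]$ and $\max_{i\le N}|a_i-y_i|\le\epsilon h$, with $\epsilon\le1$. Only indices in $\mathcal I$ then contribute. Lipschitz continuity and a Riemann sum give
$$\mathbf S(a)=\mathfrak p(x)\mathbf S_K+O\big(\epsilon+h+(nh)^{-1}\big),\tag{10}$$
where $\mathbf S_K=\int K\mathbf u\mathbf u^T$ is positive definite. Since $a$ is monotone and $W$ has bounded variation, summation by parts gives
$$|\mathbf T(a;\varepsilon_T)|\le\Xi:=\frac{C}{nh}\max_{i\in\mathcal I}\Big|\sum_{i'\in\mathcal I,\ i'\le i}\varepsilon_{T_{i'}}\Big|,\qquad\|\Xi\|_q\le\frac{C}{\sqrt{nh}},\tag{11}$$
by (6) and (F2). These bounds allow $a$ to depend on the data.

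**Proof of Theorem 1.** Fix a gauge. Condition (4) holds with $\kappa=1$. Put $\mathcal M^*=\min_{\mathfrak p_-\le v\le\mathfrak p_+}\mathcal M(\Phi_v)$.

There are at most $n^{1/4}$ complete groups. By (5), the average of the $\xi_b$ over a group has $|\cdot|_*$-norm $O(n^{-3/8})$ in $L^2$, and that of the $\zeta_b$ has norm $O(n^{-1/2})$. Both are therefore $O_P(n^{-1/4})$ uniformly over the groups.

Within a group, $v_b$ varies by $O(n^{-1/4})$. Since $y_N=1+O_P(n^{-1/2})$, the values $v_b$ in the complete groups form an $O_P(n^{-1/4})$-net of $[\mathfrak p_-,\mathfrak p_+]$. The margin is 1-Lipschitz in $|\cdot|_*$, so
$$\hat{\mathcal M}-\mathcal M^*=O_P(n^{-1/4}).$$
By Proposition 1, some rational gauge has $\mathcal M^*>0$. Only finitely many gauges precede the first such gauge, so the rule selects it with probability tending to one. Now (7) gives the first assertion.

For the second, let $a_i=\hat x_i$ and $a_i'=x_{T_i}$. Both sequences are uniformly within $O_P(n^{-1/2})=o_P(h)$ of $y_i$. Put $R(y)=m(y)-\sum_{j\le p}\beta_j(y-x)^j$. With probability tending to one,
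$$\mathbf H(\tilde{\boldsymbol\beta}-\boldsymbol\beta)=\mathbf S(a)^{-1}\mathbf T\big(a;R(a)+m(a')-m(a)+\varepsilon_T\big),$$
$$\mathbf H(\hat{\boldsymbol\beta}_S-\boldsymbol\beta)=\mathbf S(a')^{-1}\mathbf T\big(a';R(a')+\varepsilon_T\big).$$

By (10) and Lipschitz continuity, the inverses are $O_P(1)$ and differ by $O_P(n^{-1/2}h^{-1})$. The term $m(a')-m(a)$ contributes $O_P(n^{-1/2})$. The function $y\mapsto W((y-x)/h)R(y)$ is $O(h^s)$ and has Lipschitz constant $O(h^{s-1})$. Hence the contributions of $R$ differ by $O_P(h^{s-1}n^{-1/2})$. In view of (11), it remains to prove that
$$\mathbf T(a;\varepsilon_T)-\mathbf T(a';\varepsilon_T)=o_P\big((nh)^{-1/2}\big).\tag{12}$$

Let $\Sigma(I)=\sum_{i\le I}\varepsilon_{T_i}$ and $I_a(y)=\#\{i\le N:a_i\le y\}$. Monotonicity gives
$$\mathbf T(a;\varepsilon_T)=-\frac1{nh}\int_{-1}^1W'(z)\,\Sigma\big(I_a(x+hz)\big)\,dz,$$
and the same holds for $a'$. With probability arbitrarily close to one, both $I_a(y)$ and $I_{a'}(y)$ lie within $C'\sqrt n$ of $n\Lambda(y)$ for all $|y-x|\le h$, if $C'$ is large.

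There are $O(h\sqrt n)$ deterministic intervals of length $O(\sqrt n)$ such that each of these pairs lies in one of them. By (6) and (F2), the largest oscillation of $\Sigma$ on these intervals has $L^q$ norm at most
$$C(h\sqrt n)^{1/q}n^{1/4}=C\sqrt{nh}\,(h\sqrt n)^{1/q-1/2}=o(\sqrt{nh}).$$
This proves (12). ∎

**Proof of Theorem 2.** Choose rationals $0<a<x<a'<1$ and a smooth $m_0$ supported in $(a,a')$ with $m_0^{(j+1)}(x)\ne0$. For a small rational $\lambda>0$, put $m_1=m_0(\cdot-\lambda)$. Then $m_1^{(j)}(x)\ne m_0^{(j)}(x)$.

Let $\mathfrak p_0=1/2$. Choose a smooth $\mathfrak p_1=1/2+O(\lambda)$, equal to $1/2$ on $[a+\lambda,a'+\lambda]$, with
$$\int_0^{a+\lambda}\mathfrak p_1=\frac a2,\qquad\int_{a'+\lambda}^1\mathfrak p_1=\frac{1-a'}2.$$

Consider those $n$ for which $na$, $na'$ and $n\lambda$ are integers. Under hypothesis $\theta\in\{0,1\}$, cut the design at $a+\theta\lambda$ and $a'+\theta\lambda$. The list is a concatenation of three independent pieces. The middle piece has the same law under both hypotheses. Each outer piece consists of i.i.d. errors, so its law is determined by the law of its length.

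For each outer piece, the two mean lengths differ by $O(1)$, and the ratio of the variances tends to $1+O(\lambda)$. By (F3), if $\lambda$ is small, the two laws of the list are eventually within total variation distance $1/2$ along this subsequence. An estimator consistent at both pairs would force this distance to tend to one. ∎

The lower bound requires showing that weakly correlated errors retain only a fraction $O(\kappa^2)$ of the information in the gaps. We decompose the errors into independent bivariate components and then use the comparison with erasure channels of Polyanskiy and Wu (2017, Sects. 3 and 6). The argument is included in full.

**Proposition 4** *There are $\kappa_0>0$ and $C$, depending only on $A$ and $\alpha$, with the following property. Let the error law belong to $\mathcal G(\kappa)$, with $\kappa\le\kappa_0$. For $g\in\{1,2,\dots\}^k$, let $t_1(g)<\dots<t_I(g)$ be integers. Suppose that each difference $t_{i+1}-t_i$ is a constant, or a constant plus one coordinate of $g$, and that no coordinate is used twice.*

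*For a law $P$ of $g$, let $P^\varepsilon$ be the law of $(\varepsilon_{t_i(g)})_{i\le I}$, with $g$ independent of the errors. If $Q$ is a product law with full support, then*
$$\mathrm{KL}(P^\varepsilon\|Q^\varepsilon)\le C\kappa^2\,\mathrm{KL}(P\|Q).$$

*Proof.* Take $a_r$ proportional to $r^{-\alpha/2}$, with $\sum_{r\ge1}a_r=1/2$. Given $g$, let $\mathbf W_{i,r}=(W'_{i,r},W''_{i,r})$, for $1\le i<i+r\le I$, be independent normal pairs with standard marginals and correlation $\nu(t_{i+r}-t_i)/a_r$. In absolute value this correlation is at most
$$\vartheta_r=A\kappa r^{-\alpha}/a_r\le C\kappa r^{-\alpha/2},$$
which is at most $1/4$ if $\kappa_0$ is small.

Consider $\sum_r\sqrt{a_r}\,(W'_{i,r}+W''_{i-r,r})$ for $i\le I$, replacing undefined terms by independent standard normals. Given $g$, this vector has the law of $(\varepsilon_{t_i})$. By data processing, it suffices to bound the divergence between the two laws of the family $(\mathbf W_{i,r})$.

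*One pair.* Let $f_\varrho$ be the bivariate normal density with correlation $\varrho$. For $|\varrho|\le\vartheta\le1/4$,
$$|f_\varrho(z)-f_0(z)|\le C\vartheta(1+|z|^2)e^{-2|z|^2/5},\qquad f_\varrho(z)\ge ce^{-2|z|^2/3}.$$
Since $4/5>2/3$, mixtures of these densities under two input laws $P',Q'$ have $\chi^2$ divergence at most $C\vartheta^2\,\mathrm{TV}(P',Q')^2$. By $\mathrm{KL}\le\chi^2$ and Pinsker's inequality, $\mathbf W_{i,r}$ contracts $\mathrm{KL}$ by a factor at most $\pi_r=C\vartheta_r^2$. We may assume that $\pi_r\le1$.

*All pairs.* Let $g_{i,r}$ denote the coordinates of $g$ that enter $t_{i+r}-t_i$. Let $\mathbf W^*_{i,r}$ equal $g_{i,r}$ with probability $\pi_r$ and be blank otherwise, the choice being independent of everything else. Let $V$ be any observation that is conditionally independent of these two variables given $g$. The chain rule gives
$$\mathrm{KL}(P_{V,\mathbf W_{i,r}}\|Q_{V,\mathbf W_{i,r}})\le\mathrm{KL}(P_V\|Q_V)+\pi_r\,E_P\mathrm{KL}(P_{g_{i,r}|V}\|Q_{g_{i,r}|V}).$$
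The right side is the divergence between the two laws of $(V,\mathbf W^*_{i,r})$. Replacing the pairs one at a time, we obtain
$$\mathrm{KL}(P^\varepsilon\|Q^\varepsilon)\le E_{\mathcal S}\,\mathrm{KL}(P_{g_{\mathcal S}}\|Q_{g_{\mathcal S}}),$$
where $\mathcal S$ is the random set of revealed coordinates. Each coordinate enters at most $r$ pairs at lag $r$. Hence, because $\alpha>2$,
$$\Pr(l\in\mathcal S)\le\sum_rr\pi_r\le C\kappa^2.$$

Finally, let $k_l=E_P\mathrm{KL}(P_{g_l|g_1,\dots,g_{l-1}}\|Q_{g_l})$. Since $Q$ is a product law, $\sum_lk_l=\mathrm{KL}(P\|Q)$. The chain rule and convexity give $\mathrm{KL}(P_{g_{\mathcal S}}\|Q_{g_{\mathcal S}})\le\sum_{l\in\mathcal S}k_l$. Averaging over $\mathcal S$ completes the proof. ∎

**Proof of Theorem 3.** If two laws are within total variation distance $1/2$ and their parameters differ by $\varrho$, every estimator has mean squared error at least $\varrho^2/16$ under one of them (Tsybakov 2009, Chap. 2). Let $\omega$ be a smooth function supported in $(-1,1)$ and equal to $e^z$ near zero. By the spectral condition, every covariance matrix of the errors is at least $A^{-1}$ times the identity.

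*The first term.* Take $\mathfrak p=1/2$ and $h=n^{-1/(2s+1)}$. Compare $m=0$ with $m=c_1h^s\omega((\cdot-x)/h)$. Even with complete data, the divergence is at most $Cc_1^2nh^{2s+1}=Cc_1^2$. A small $c_1$ gives the first term of $r_{n,j}$.

If $\kappa^2>n^{-1/(2s+1)}$, that term dominates the second. We therefore assume from now on that
$$\kappa^2\le n^{-1/(2s+1)}.\tag{13}$$

*The hypotheses for the second term.* For $\theta\in\{0,1\}$ put
$$m_\theta(y)=y+\theta\lambda h\,\omega\Big(\frac{y-x}h\Big),\qquad\mathfrak p_\theta=\frac{m_\theta'}2.$$
Thus the change in the response probability compensates for the change in the regression function. Choose
$$(h,\lambda)=\begin{cases}(h_0,\ \lambda_0\Delta),&j=0,\\[2pt] \big(h_0\Delta^{2/(2s-1)},\ \lambda_0\Delta^{2(s-1)/(2s-1)}\big),&j\ge1,\end{cases}$$
where first $h_0$ and then $\lambda_0$ will be taken small.

In both cases $\lambda\le\lambda_0(h/h_0)^{s-1}$. As $s\ge2$, both pairs belong to $\Theta$ when $\lambda_0$ is small. The parameters differ by $\lambda h^{1-j}$, whose square is a constant multiple of the second term of $r_{n,j}$. Moreover,
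$$n\kappa^2h\lambda^2\le h_0\lambda_0^2,\qquad nh\ge h_0n^{2/3}.\tag{14}$$
It remains to bound the distance between the laws of the list.

Let $t_-=\lfloor n(x-h)\rfloor$, $t_+=\lceil n(x+h)\rceil$ and $J=\{t_-+1,\dots,t_+\}$. The hypotheses agree outside $J$. We reveal the additional information
$$D=\big((\delta_t)_{t\notin J},\,N_J\big),\qquad N_J=\sum_{t\in J}\delta_t.$$

*Removing the trend.* For $t\in J$,
$$m_\theta(x_t)=x_{t_-}+\frac2n\sum_{t_-<t'\le t}\mathfrak p_\theta(x_{t'})+O(1/n).$$
Replace the mean of the $i$th surviving response in $J$ by $x_{t_-}+2i/n$. This amounts to replacing $\mathfrak p_\theta(x_{t'})$ by $\delta_{t'}$ in the sum and dropping the remainder. The expected sum of squared changes is at most $C|J|^2/n^2\le Ch^2$. Conditioning on $\delta$ and applying Pinsker's inequality shows that the replacement costs at most $Ch$ in total variation.

The modified mean vector is a function of $D$ that does not depend on $\theta$. So it suffices to compare the two laws of $(D,\varepsilon_{T_1},\dots,\varepsilon_{T_N})$.

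*Information in the errors.* Given $D$, let $g=(g_1,\dots,g_{N_J+1})$ be the successive differences of the sequence formed by $t_-$, the surviving indices in $J$, and $t_++1$. Always $|g|=|J|+1$.

For an arbitrary vector $g$ of $N_J+1$ positive integers, define a configuration of indices as follows. Keep the surviving indices to the left of $J$. Place $N_J$ indices at $t_-+g_1$, $t_-+g_1+g_2$, and so on. Shift the surviving indices to the right of $J$ by $|g|-|J|-1$. This configuration satisfies the hypothesis of Proposition 4, and it is the true one when $g$ is the true vector.

Let $P_{\theta,D}$ be the conditional law of $g$. Let $Q_D$ be the law of $N_J+1$ independent geometric variables with parameter $1/2$. On the support of $P_{\theta,D}$ we have $Q_D(g)=2^{-|J|-1}$. Write $P_\theta^J$ for the law of $(\delta_t)_{t\in J}$, so that $P_0^J$ is uniform, and write $\operatorname{Ent}$ for Shannon entropy. Then
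$$E_\theta\mathrm{KL}(P_{\theta,D}\|Q_D)=\mathrm{KL}(P_\theta^J\|P_0^J)+\operatorname{Ent}_\theta(N_J)+\log2\le Cnh\lambda^2+\log(2n+2).$$

By (13), Proposition 4 applies for large $n$. Under either hypothesis, replacing the conditional law of the errors given $D$ by the common law $Q_D^\varepsilon$ therefore costs at most $C\kappa(nh\lambda^2+\log n)^{1/2}$ in total variation.

*Information in $D$.* After this replacement, only the law of $N_J$ depends on $\theta$. Its two means differ by $O(1)$, because $\int\omega'=0$. Its variances are of order $nh$ and have ratio $1+O(\lambda^2)$. By (F3) and a subsequence argument, the two laws of $N_J$ are within distance $1/4$ whenever $\lambda_0$ is small and $nh$ is large enough.

Collecting the bounds and using (13) and (14), the distance between the laws of the list is at most
$$\frac14+Ch_0+C\big(h_0\lambda_0^2+n^{-1/(2s+1)}\log n\big)^{1/2}.$$
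This is at most $1/2$ for small $h_0$ and $\lambda_0$ and for $n\ge n_0$. ∎

**Proof of Theorem 4.** If $h>h_1$, then $r_{n,j}$ is bounded below and the zero estimator suffices. Assume that $h\le h_1$, with $h_1$ small. Then $\Delta=1/(\kappa\sqrt n)<1$.

*The errors.* Because $\alpha>2$, the spectral densities in $\mathcal G(\kappa)$ are uniformly bounded in $C^1$. They are also bounded below, so their square roots are uniformly bounded in $C^1$. By the Cauchy–Schwarz inequality, the Fourier coefficients of these square roots have uniformly bounded $\ell^1$ norms. Thus A.3 holds uniformly, with Gaussian innovations. We take $q=12$.

*The gauge.* For $\psi=\pm\cos(z_0-z_1)$,
$$\Phi(v)=\pm e^{-1}\big(1+\kappa\Psi_\gamma(v)\big),\qquad\Psi_\gamma(v)=\sum_{g\ge1}v(1-v)^{g-1}\gamma_g,\qquad\gamma_g=\frac{e^{\nu(g)}-1}\kappa.$$
The sequence $\gamma$ belongs to the compact subset of $\ell^1$ defined by $|\gamma_g|\le2Ag^{-\alpha}$ and $\max_g|\gamma_g|\ge1/2$. On this set, each $\Psi_\gamma$ is analytic and not identically zero, and $\Psi_\gamma(0+)=0$.

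Proposition 1(b), with $v_-=1/A$, gives a sign, a level and a value $u_0$ with positive margin for $\pm\Psi_\gamma$. The margin is continuous in $\gamma$. By compactness, finitely many such choices cover all $\gamma$ with a common positive margin. Transforming the level by the same affine map as $\Psi_\gamma$ gives a gauge that satisfies the hypotheses of Proposition 3, with uniform $c_0$ and $C_0$.

*The risk.* For a small constant $\epsilon$, let
$$\Omega=\Omega_0\cap\Big\{\max_{i\le N}|\eta_i|\le\frac{\epsilon h}2,\ \max_{i\le n}|d_i|\le\frac{\epsilon h}2\Big\}.$$
Since $h\ge\Delta^{2/3}$, Proposition 3 and (3) give $P(\Omega^c)\le C(\Delta/h)^6\le C\Delta^2$. By truncation, $\Omega^c$ contributes at most $C\Delta^2$ to the risk.

On $\Omega$ we have $\mathcal I\subset[1,BL]$, because $\hat x_{BL}=1$. By (10), $\mathbf S(\hat x)^{-1}$ is bounded. Fix $i_0\in\mathcal I$, and put $\bar\eta=\eta_{i_0}$ and $U=\operatorname{osc}_{\mathcal I}\eta$. For $i\in\mathcal I$,
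$$m(x_{T_i})=\sum_{j=0}^p\frac{m^{(j)}(x-\bar\eta)}{j!}(\hat x_i-x)^j+O(h^s+U).$$
The smoother reproduces the polynomial, so by (11),
$$|j!\tilde\beta_j-m^{(j)}(x)|\le A|\bar\eta|+Ch^{-j}(h^s+U+\Xi).$$
By (7), (8) and (11), the risk is at most
$$C\Big(\Delta^2+h^{-2j}\Big(h^{2s}+\Delta^2h+\frac1{nh}\Big)\Big)\le C\big(\Delta^2+h^{2(s-j)}\big),$$
where the last step uses the definition of $h$. Finally, $\Delta^{4s/(2s-1)}\le\Delta^2$, and $\Delta^2\le\Delta^{4(s-j)/(2s-1)}$ for $j\ge1$. The bound is therefore at most $Cr_{n,j}$. ∎

## References

Barsotti, F., De Castro, Y., Espinasse, T., Rochet, P. (2014). Estimating the transition matrix of a Markov chain observed at random times. arXiv:1405.0384.

Clerc, M., Mallat, S. (2003). Estimating deformations of stationary processes. *Annals of Statistics, 31*, 1772–1821.

De, A., O'Donnell, R., Servedio, R. A. (2017). Optimal mean-based algorithms for trace reconstruction. In *Proceedings of the 49th ACM Symposium on Theory of Computing*.

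Efromovich, S. (2011). Nonparametric regression with responses missing at random. *Journal of Statistical Planning and Inference, 141*, 3744–3752.

Fan, J., Gijbels, I. (1996). *Local polynomial modelling and its applications*. London: Chapman and Hall.

Francisco-Fernández, M., Vilar-Fernández, J. M. (2001). Local polynomial regression estimation with correlated errors. *Communications in Statistics. Theory and Methods, 30*, 1271–1293.

Friedrich, M., Smeekes, S., Urbain, J.-P. (2020). Autoregressive wild bootstrap inference for nonparametric trends. *Journal of Econometrics, 214*, 81–109.

Kumar, A. (2015). Bandlimited field sampling using mobile sensors in the absence of location information. arXiv:1509.03966.

Móricz, F. (1976). Moment inequalities and the strong laws of large numbers. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete, 35*, 299–314.

Nazarov, F., Peres, Y. (2017). Trace reconstruction with $\exp(O(n^{1/3}))$ samples. In *Proceedings of the 49th ACM Symposium on Theory of Computing*.

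Pérez-González, A., Vilar-Fernández, J. M., González-Manteiga, W. (2009). Asymptotic properties of local polynomial regression with missing data and correlated errors. *Annals of the Institute of Statistical Mathematics, 61*, 85–109.

Pitman, J. (1997). Probabilistic bounds on the coefficients of polynomials with only real zeros. *Journal of Combinatorial Theory, Series A, 77*, 279–303.

Polyanskiy, Y., Wu, Y. (2017). Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and concentration*. New York: Springer. arXiv:1508.06025.

Stock, J. H. (1988). Estimating continuous-time processes subject to time deformation: an application to postwar U.S. GNP. *Journal of the American Statistical Association, 83*, 77–85.

Tsybakov, A. B. (2009). *Introduction to nonparametric estimation*. New York: Springer.

Wu, W. B. (2005). Nonlinear system theory: another look at dependence. *Proceedings of the National Academy of Sciences, 102*, 14150–14154.
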